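\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,itemsep=2pt,topsep=3pt}
\allowdisplaybreaks[2]

\title{An Optimal Deterministic First-Order Method for Approximate KKT Points of Nonconvex--Concave Minimax Problems\\ with Lipschitz Hessians}
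\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\vspace{-2em}

\begin{abstract}
For nonconvex--concave minimax problems with a Lipschitz gradient, the optimal deterministic first-order complexity of finding an $\epsilon$-stationary pair is of order $\epsilon^{-5/2}$. We show that a Lipschitz Hessian lowers the exponent to $7/3$ for approximate KKT points. The problems are composite, and the coupling function is assumed to be smooth, and concave in the dual variable, on a neighborhood of the feasible set. Using gradients, function values and proximal operators, our method finds a feasible point with KKT residual $\epsilon$ and complementarity error $O(\epsilon^{4/3})$. For small $\epsilon$ it needs $O(\Delta LM^{1/3}D^{2/3}\epsilon^{-7/3})$ evaluations, where $L$ and $M$ are known Lipschitz constants of the gradient and Hessian, $D$ is a known dual radius, and $\Delta$ is the initial gap. Without nonsmooth terms, the output has gradient norm at most $\epsilon$. For the composite class we prove a lower bound for deterministic methods that matches in all five parameters. We also show that the exponent returns to $5/2$ if the Hessian bound is dropped, or if exact complementarity is required for general proximable terms.
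\end{abstract}

\noindent\textbf{Keywords:} Minimax optimization, first-order methods, Lipschitz Hessian, approximate KKT points, operation complexity, lower bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C26, 90C60, 65K05.

\section{Introduction}
We study the nonconvex--concave minimax problem
\begin{equation}\label{eq:prob}
\min_x\max_y\{H(x,y):=h(x,y)+p(x)-q(y)\}.
\end{equation}
Write $\X=\dom p$ and $\Y=\dom q$, and fix a starting point $(x^0,y^0)\in\X\times\Y$ and constants $L,M,D,\Delta>0$. Let $\X^+$ and $\Y^+$ be the sets of points at distance less than $L/M$ from $\X$ and $\Y$, respectively.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The functions $p$ on $\R^m$ and $q$ on $\R^n$ are proper, closed and convex. Their values and proximal operators are available.
\item On $\X^+\times\Y^+$, the function $h$ is twice differentiable, $\norm{\nabla^2h}\le L$, and $\nabla^2h$ is $M$-Lipschitz continuous. For each $x\in\X^+$, $h(x,\cdot)$ is concave on $\Y^+$.
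\item For each $x\in\X$, $H(x,\cdot)$ has a maximizer within distance $D$ of $y^0$.
\item $\max_yH(x^0,y)-\inf_x\max_yH(x,y)\le\Delta$.
\end{enumerate}
\end{assumption}

Part (iii) holds when $\Y$ has diameter at most $D$, and it also allows $q=0$. The neighborhood in (ii) can be shrunk by increasing $M$. A basic example is distributionally robust learning. There $h(x,y)=\ip y{\ell(x)}$, the set $\Y$ is a compact convex set of weights, and (ii) holds if the loss vector $\ell$ has bounded derivatives of orders one to three.

When only the gradient of $h$ is Lipschitz, the complexity of~\eqref{eq:prob} is well understood. Nouiehed et al.~\cite{nouiehed} studied approximate first-order Nash equilibria, and bounds of order $\epsilon^{-5/2}$ up to logarithms followed in~\cite{lin,kong,ostrovskii}. Ke, Mei and Zhang~\cite{kmz} removed the logarithm for composite problems. Their main tool is a solver for strongly convex--strongly concave (SCSC) problems whose accuracy logarithm contains only the smaller curvature. Pan, Zheng and Li~\cite{pan} obtained the same rate for smooth constrained problems and proved it optimal for deterministic methods; see also~\cite{zxs}. Stationarity of the Moreau envelope of $\max_yH(\cdot,y)$ is a different criterion, with complexity of order $\epsilon^{-3}$~\cite{pan,wu}.

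In unconstrained minimization, a Lipschitz Hessian improves the gradient complexity from $\epsilon^{-2}$ to $\epsilon^{-7/4}$~\cite{agarwal,guilty,lilin}. The usual argument either accelerates on an almost convex function or descends along negative curvature. It does not carry over directly to~\eqref{eq:prob}, because negative curvature of $h(\cdot,y)$ need not give descent once $y$ responds. If $h$ is strongly concave in $y$ with condition number $\kappa$, one can work with the value function and obtain a bound of order $\kappa^{7/4}\epsilon^{-7/4}$ up to logarithms~\cite{yang}. Dual regularization makes $\kappa$ of order $1/\epsilon$, so this route does not improve on $\epsilon^{-5/2}$. The recent papers~\cite{fullhess,second} concern oracles that return the full Hessian. We know of no earlier gradient complexity with exponent below $5/2$ for the class in Assumption~\ref{ass}.

We determine the optimal exponent for approximate KKT points. Our method does not search for negative curvature. It rests on a consequence of concavity: along a dual displacement on which $h$ is nearly affine, the whole gradient $\nabla h$ is nearly affine, over a much longer distance than Taylor's theorem guarantees (Lemma~\ref{lem:flat}). In this enlarged region, making the KKT residual small is a convex problem. Either it has a good solution, or its dual solution is a long descent step for the regularized value function. Our contributions are as follows.

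\begin{itemize}
\item Under Assumption~\ref{ass}, Algorithm~\ref{alg} finds a feasible point with KKT residual at most $\epsilon$ and complementarity error $O(\epsilon^{4/3})$. For small $\epsilon$ it uses $O(\Delta LM^{1/3}D^{2/3}\epsilon^{-7/3})$ evaluations (Theorem~\ref{thm:upper}). This gives the rate $O(\epsilon^{-7/3})$ for the criterion $\norm{\nabla h}\le\epsilon$ when $p=q=0$, and for the first-order Nash equilibria of~\cite{nouiehed} when $p$ and $q$ are indicator functions.
\item Every deterministic first-order method needs this many evaluations, up to an absolute constant, even if a complementarity error $\epsilon D$ is allowed (Theorem~\ref{thm:lower}).
\item Neither ingredient of the improvement can be dropped. Without the Hessian bound, order $\epsilon^{-5/2}$ evaluations are needed even with complementarity error $\epsilon D$. With exact complementarity and general proximable $p$, they are needed even for quadratic $h$ (Theorem~\ref{thm:necessary}).
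\end{itemize}

Unlike the parameter-free methods of~\cite{kmz}, Algorithm~\ref{alg} takes $L$, $M$ and $D$ as inputs. The lower bounds use high-dimensional constrained instances in which $p$ and $q$ are known only through their oracles. We do not claim that $7/3$ is optimal for the subclass $p=q=0$, or for randomized methods.

Subsection~\ref{sec:notation} defines approximate KKT points and recalls the solver of~\cite{kmz}. Section~\ref{sec:method} presents the method, and Section~\ref{sec:lower} states the lower bounds. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation and preliminaries}\label{sec:notation}
Norms are Euclidean for vectors and spectral for matrices. For $z=(x,y)$ put
\[
\psi(z)=p(x)+q(y),\qquad Sz=(x,-y),\qquad A(z)=S\nabla h(z).
\]
For $\eta\in\R^n$ we write $\hat\eta=(0,\eta)\in\R^{m+n}$. The convex conjugate of a function $\Psi$ is $\Psi^*$, and $\partial_\delta\psi(z)$ is the set of all $v$ such that $\psi(z')\ge\psi(z)+\ip v{z'-z}-\delta$ for every $z'$. One \emph{evaluation}, at a point $z$ and with a stepsize $\alpha>0$, returns any of $h(z)$, $\nabla h(z)$, $p(x)$, $q(y)$, $\prox_{\alpha p}(x)$ and $\prox_{\alpha q}(y)$.

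\begin{definition}\label{def:kkt}
A point $z\in\X\times\Y$ is an \emph{$(\epsilon,\delta)$-KKT point} of~\eqref{eq:prob} if $\norm{A(z)+v}\le\epsilon$ for some $v\in\partial_\delta\psi(z)$. We call $\delta$ the complementarity error.
\end{definition}

\begin{remark}\label{rem:kkt}
\begin{enumerate}
\item For $\delta=0$ this is the $\epsilon$-stationarity of~\cite{kmz}, up to a factor $\sqrt2$. For $p=q=0$ it means $\norm{\nabla h(z)}\le\epsilon$, whatever the value of $\delta$.
\item If $\psi$ is the indicator of $\{z:Gz\le b\}$, then $\partial_\delta\psi(z)=\{G^\top\nu:\nu\ge0,\ \ip\nu{b-Gz}\le\delta\}$. This explains the terminology.
\item If $p$ and $q$ are indicators, an $(\epsilon,\delta)$-KKT point satisfies $\ip{A(z)}{z'-z}\ge-\epsilon\norm{z'-z}-\delta$ for all feasible $z'$. So no feasible unilateral move of length at most one improves a player's linearized objective by more than $\epsilon+\delta$. This is the definition of an $(\epsilon+\delta)$-first-order Nash equilibrium in~\cite{nouiehed}.
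\end{enumerate}
\end{remark}

Apart from standard convex analysis, we use one result from the literature.

\begin{lemma}[{\cite[Theorem~2]{kmz}}]\label{lem:scsc}
Consider $\min_x\max_y\{f_0(x,y)+p_0(x)-q_0(y)\}$, with $p_0,q_0$ proper, closed, convex and proximable. Suppose that on $\dom p_0\times\dom q_0$ the function $f_0$ has an $\ell$-Lipschitz gradient, is $\mu_x$-strongly convex in $x$, and is $\mu_y$-strongly concave in $y$, where $0<\mu_y\le\mu_x\le\ell$. Let $z^*$ be the saddle point. There is a deterministic method, denoted $\mathrm{SCSC}(\ell,\mu_x,\mu_y,z^0,\vartheta)$, that starts from a feasible $z^0$ and returns $z=(x,y)$ and a residual $g\in S\nabla f_0(z)+\partial p_0(x)\times\partial q_0(y)$ with $\norm g\le\vartheta$. It evaluates $\nabla f_0$ only at feasible points, and it uses
\[
O\!\left(\frac{\ell}{\sqrt{\mu_x\mu_y}}\left(1+\log\left(1+\frac{\mu_y\norm{z^0-z^*}}\vartheta\right)\right)\right)
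\]
evaluations of $\nabla f_0$ and of the two proximal operators, with an absolute hidden constant.
\end{lemma}

\section{A first-order method for nonconvex--concave minimax optimization with a Lipschitz Hessian}\label{sec:method}
In this section we assume
\begin{equation}\label{eq:range}
0<\epsilon\le\min\left\{4MD^2,\ \frac{L^3}{2M^2D}\right\}
\end{equation}
and use the parameters
\begin{equation}\label{eq:par}
\mu=\frac\epsilon{2D},\quad \rho=(2M^2D\epsilon)^{1/3},\quad t=\frac\epsilon{50\rho},\quad r=\frac\rho{50M},\quad \gamma=\rho t^2,\quad \tau=\frac\rho{12L},\quad \vartheta=\frac{\mu r}{20}.
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:rel}
\mu\le\rho\le L,\qquad \gamma=\mu r^2,\qquad t\le r\le\frac L{50M},\qquad \mu r\le\rho t,\qquad \frac{\vartheta^2}\mu=\frac\gamma{400}.
\end{equation}
For fixed data, the primal step length $t$ has order $\epsilon^{2/3}$, the dual radius $r$ has order $\epsilon^{1/3}$, and the decrease per iteration $\gamma$ has order $\epsilon^{5/3}$. As in~\cite{kmz}, we regularize the dual variable:
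\[
f(x,y)=h(x,y)-\frac\mu2\norm{y-y^0}^2,\qquad H_\mu=f+p-q,\qquad \Phi(x)=\max_yH_\mu(x,y).
\]

\subsection{A local SCSC problem}\label{sec:local}
Let $\bar z=(\bar x,\bar y)\in\X\times\Y$ and $\bar v\in\partial\psi(\bar z)$. Put $e=S\nabla f(\bar z)+\bar v$ and $Q=\nabla^2f(\bar z)$, and define
\[
\Psi(d)=\psi(\bar z+d)-\psi(\bar z)-\ip{\bar v}d,\qquad
B(\eta)=f(\bar z)+\ip{\nabla f(\bar z)}{\hat\eta}-f(\bar z+\hat\eta).
\]
Both functions are convex and vanish at zero. Moreover, $\Psi\ge0$ and $B(\eta)\ge\frac\mu2\norm\eta^2$. Given a symmetric matrix $\widetilde Q$ with $\norm{\widetilde Q-Q}\le Mt$, consider
\begin{equation}\label{eq:local}
\min_{a\in\R^{m+n}}\ \max_{d\in\R^{m+n},\ \norm\eta\le L/(2M)}\ \cL(a;d,\eta),
\end{equation}
where
\begin{align*}
\cL(a;d,\eta)&=\ip{e+S\widetilde Qd}a+\frac\rho2\norm a^2+\tau\Psi(a/\tau)-\Pi(d,\eta),\\
\Pi(d,\eta)&=\tau\Psi(d)+\frac\rho2\norm{d-\hat\eta}^2+\frac14B(\eta).
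\end{align*}
When $\psi=0$, eliminating $a$ leaves the minimization of $\norm{e+S\widetilde Qd}^2/(2\rho)+\Pi(d,\eta)$. This is a Levenberg--Marquardt step~\cite{marquardt} for the KKT system, except that $d$ may contain a long dual component $\hat\eta$ as long as $B(\eta)$ is small.

Problem~\eqref{eq:local} is SCSC although $\widetilde Q$ may be indefinite. Indeed, $\norm d^2+\norm\eta^2\le2\norm{d-\hat\eta}^2+3\norm\eta^2$, so its smooth part is $(\mu/12)$-strongly concave in $(d,\eta)$. That part is also $\rho$-strongly convex in $a$, and it is $6L$-smooth because $\norm{\widetilde Q}\le3L$ and $\norm{\nabla^2B}\le2L$. The proximal operators of the nonsmooth terms reduce to those of $p$ and $q$ and a projection onto a ball.

If Hessian-vector products are available, one can take $\widetilde Q=Q$. Otherwise the following rule uses gradients only. Keep an orthonormal basis $b_1,b_2,\ldots$ of the span of the vectors multiplied by $\widetilde Q$ so far. When $b_i$ is added, let $P_i$ be the projection onto $\{b_1,\ldots,b_{i-1}\}^\perp$ and set
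\begin{equation}\label{eq:fd}
\widetilde Qb_i=P_i\,\frac{\nabla f(\bar z+(t/i)b_i)-\nabla f(\bar z)}{t/i}+\sum_{j<i}\ip{\widetilde Qb_j}{b_i}b_j .
\end{equation}
Each product then costs at most one gradient evaluation, at the price of storing the basis. Lemma~\ref{lem:fd} shows that all answers agree with one admissible matrix.

\subsection{The method and its complexity}\label{sec:alg}
Each iteration starts with an inexact proximal point step, as in~\cite{kmz}. If this step is short, the method solves~\eqref{eq:local}. It then either stops at $\bar z+d$ or moves along the primal block $a_x$ of $a$.

\begin{algorithm}[H]
\caption{A proximal point method with local residual minimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(x^0,y^0)$, $L,M,D$ as in Assumption~\ref{ass}, $\epsilon$ satisfying~\eqref{eq:range}, and the parameters~\eqref{eq:par}.
\FOR{$k=0,1,\ldots$}
\STATE Apply $\mathrm{SCSC}(3L,L,\mu,(x^k,y^0),\vartheta)$ to $\min_x\max_y\{H_\mu(x,y)+L\norm{x-x^k}^2\}$, obtaining $\bar z=(\bar x,\bar y)$ and a residual $g$. Set $e=g-(2L(\bar x-x^k),0)$ and $\bar v=e-S\nabla f(\bar z)$.
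\STATE If $\norm{\bar x-x^k}>t$, set $x^{k+1}=\bar x$ and go to the next iteration.
\STATE Apply $\mathrm{SCSC}(6L,\rho,\mu/12,0,\vartheta)$ to~\eqref{eq:local}, obtaining $(a,d,\eta)$ and a residual $(g_a,g_d,g_\eta)$. Set $V=-\cL(a;d,\eta)$.
\STATE If $V\le4\gamma$, stop and output $z=\bar z+d$ and $v=\bar v+g_a-e-S\widetilde Qd-\rho a$.
\STATE Set $x^{k+1}=\bar x+\sqrt{\gamma/V}\,a_x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The output can be verified directly. By construction $v\in\partial\psi(b)$ for $b=\bar z+a/\tau$. Hence $v\in\partial_\delta\psi(z)$ for the computable number $\delta=\psi(z)-\psi(b)-\ip v{z-b}$.
\end{remark}

Our first theorem bounds the cost of Algorithm~\ref{alg}. It is proved in Subsection~\ref{sec:proof-upper}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} and~\eqref{eq:range} hold. Then Algorithm~\ref{alg} stops at an $(\epsilon,\delta_\epsilon)$-KKT point of~\eqref{eq:prob}, where
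\[
\delta_\epsilon=\frac{L\epsilon^2}{\rho^2}+\frac{\rho\epsilon}M=\left(\frac L{(2M^2D)^{2/3}}+\Big(\frac{2D}M\Big)^{1/3}\right)\epsilon^{4/3}.
\]
The number of evaluations is at most an absolute constant times
\begin{equation}\label{eq:cost}
(\Delta+\epsilon D)\left(\frac{LM^{1/3}D^{2/3}}{\epsilon^{7/3}}+\frac{L^{1/2}M^{2/3}D^{5/6}}{\epsilon^{13/6}}\log\Big(2+\frac{MD^2}\epsilon\Big)\right).
\end{equation}
\end{theorem}

\section{Lower complexity bounds}\label{sec:lower}
A \emph{deterministic first-order method} knows the dimensions, the starting point and the constants. It chooses each evaluation, and finally its output, as a function of the previous answers. No linear-span condition is imposed. The two theorems below are proved in Subsection~\ref{sec:proof-lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $L,M,D,\Delta>0$ and
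\[
0<\epsilon\le c_0\min\left\{MD^2,\ \frac{L^3}{M^2D},\ \frac\Delta D\right\}.
\]
For every deterministic first-order method that makes at most $c_1\Delta LM^{1/3}D^{2/3}\epsilon^{-7/3}$ evaluations, there is an instance satisfying Assumption~\ref{ass} on which its output is not an $(\epsilon,\epsilon D)$-KKT point. In this instance $h$ is affine in $y$, the functions $p$ and $q$ are indicators, and $\Y$ lies in the ball of radius $D$ about $y^0$.
\end{theorem}

\begin{remark}
Fix $L,M,D,\Delta>0$. For all sufficiently small $\epsilon$ we have $\delta_\epsilon\le\epsilon D\le\Delta$, and the first term of~\eqref{eq:cost} dominates. For every $\delta\in[\delta_\epsilon,\epsilon D]$, the deterministic complexity of finding an $(\epsilon,\delta)$-KKT point is therefore
\[
\Theta\big(\Delta LM^{1/3}D^{2/3}\epsilon^{-7/3}\big),
\]
with absolute constants. When $D\ge1$, the lower bound also holds for $\epsilon$-first-order Nash equilibria, because they satisfy the conditions~\eqref{eq:weak} used in its proof.
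\end{remark}

The next theorem shows that the improvement requires both the Hessian bound and, for general $p$, a positive complementarity error. The version of part~(i) with $\delta=0$ is due to~\cite{pan}.

\begin{theorem}\label{thm:necessary}
There is an absolute constant $c_2>0$ with the following property. Let $0<\epsilon\le c_0\min\{LD,\Delta/D\}$, and consider a deterministic first-order method that makes at most $c_2\Delta L^{3/2}D^{1/2}\epsilon^{-5/2}$ evaluations.
\begin{enumerate}
\item It fails to find an $(\epsilon,\epsilon D)$-KKT point on an instance satisfying Assumption~\ref{ass} for some $M$ depending on $L,D,\epsilon$.
\item It fails to find an $(\epsilon,0)$-KKT point on an instance with quadratic $h$ that satisfies Assumption~\ref{ass} for every $M>0$.
\end{enumerate}
\end{theorem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main result in Section~\ref{sec:method}}\label{sec:proof-upper}
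Assumption~\ref{ass} and~\eqref{eq:range} are in force throughout this subsection. We first justify the finite-difference rule.

\begin{lemma}\label{lem:fd}
All products computed by~\eqref{eq:fd} during one call agree with a single symmetric matrix $\widetilde Q$ satisfying $\norm{\widetilde Q-Q}\le Mt$.
\end{lemma}
\begin{proof}
The basis has at most $m+n$ elements. Let $\varepsilon_i$ be the first term on the right of~\eqref{eq:fd} minus $P_iQb_i$. Then $\norm{\varepsilon_i}\le Mt/(2i)$. Put
\[
\widetilde Q=Q+\sum_i\big(\varepsilon_ib_i^\top+b_i\varepsilon_i^\top-\ip{\varepsilon_i}{b_i}b_ib_i^\top\big).
\]
This matrix is symmetric and $P_i\widetilde Qb_i=P_iQb_i+\varepsilon_i$, so it satisfies~\eqref{eq:fd}. The summands are orthogonal in the Frobenius inner product, and the $i$th has squared norm at most $2\norm{\varepsilon_i}^2$. Hence $\norm{\widetilde Q-Q}^2\le(Mt)^2\pi^2/12$.
\end{proof}

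The next lemma is the source of the improvement. For $\norm\eta\approx r$, Taylor's theorem bounds the linearization error of $\nabla f$ only by $Mr^2$, which has order $\epsilon^{2/3}$. If in addition $B(\eta)=O(\gamma)$, then~\eqref{eq:flat1} with $s\approx t$ gives the bound $O(\epsilon)$.

\begin{lemma}\label{lem:flat}
Let $\dist(\bar y+\eta,\Y)\le L/(2M)$, $0<s<L/(2M)$, and $\norm u<L/(4M)$. Then
\begin{align}
\norm{\nabla f(\bar z+\hat\eta)-\nabla f(\bar z)-Q\hat\eta}&\le\frac{B(\eta)}s+Ms\norm\eta,\label{eq:flat1}\\
f(\bar z+u+\hat\eta)-f(\bar z)-\ip{\nabla f(\bar z)}{u+\hat\eta}&\le\ip u{Q(\tfrac12u+\hat\eta)}-\frac{B(\eta)}2+\frac M6\norm u^3+\frac{3M}2\norm u^2\norm\eta.\label{eq:flat2}
\end{align}
\end{lemma}
\begin{proof}
For $\norm w<L/(2M)$, both $\bar z+w$ and $\bar z+w+\hat\eta$ lie in $\X^+\times\Y^+$. By concavity in $y$,
\[
\phi(w):=f(\bar z+w)+\ip{\nabla f(\bar z+w)}{\hat\eta}-f(\bar z+w+\hat\eta)\ge0 .
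\]
We have $\phi(0)=B(\eta)$ and
\[
\nabla\phi(w)=\nabla^2f(\bar z+w)\hat\eta+\big[\nabla f(\bar z+w)-\nabla f(\bar z+w+\hat\eta)\big].
\]
Each of these two terms is $M\norm\eta$-Lipschitz in $w$. A step of length $s$ from zero against $\nabla\phi(0)$ therefore gives $0\le B(\eta)-s\norm{\nabla\phi(0)}+Ms^2\norm\eta$, which is~\eqref{eq:flat1}. The same Lipschitz bound gives
\[
\phi(u)\ge\tfrac12\phi(0)+\tfrac12\phi(2u)-M\norm\eta\norm u^2\ge\tfrac12B(\eta)-M\norm\eta\norm u^2 .
\]
Now write $f(\bar z+u+\hat\eta)=f(\bar z+u)+\ip{\nabla f(\bar z+u)}{\hat\eta}-\phi(u)$. Expanding the first two terms at $\bar z$, with errors at most $M\norm u^3/6$ and $M\norm u^2\norm\eta/2$, proves~\eqref{eq:flat2}.
\end{proof}

The following two lemmas record what the calls in steps~2 and~4 provide.

\begin{lemma}\label{lem:prox}
In step~2 of Algorithm~\ref{alg} we have $\bar v\in\partial\psi(\bar z)$, $\norm{e_y}\le\vartheta$, $\norm{\bar y-y^0}\le D+r$, and
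\begin{equation}\label{eq:prox}
\Phi(\bar x)-\frac\gamma{800}\le H_\mu(\bar z)\le\Phi(x^k)-L\norm{\bar x-x^k}^2+\frac\gamma{800}.
\end{equation}
If step~4 is reached, then $\norm e\le3Lt$.
\end{lemma}
\begin{proof}
The subproblem satisfies the hypotheses of Lemma~\ref{lem:scsc} with the supplied parameters. The first two claims and the last one follow from the definitions of $e$ and $\bar v$, since $\vartheta\le Lt$.

The function $-H_\mu(\bar x,\cdot)$ is $\mu$-strongly convex and has the subgradient $g_y$ at $\bar y$. Thus $\Phi(\bar x)\le H_\mu(\bar z)+\vartheta^2/(2\mu)$, and its minimizer $y_\mu$ is within $\vartheta/\mu\le r$ of $\bar y$. Comparing $y_\mu$ with the maximizer in Assumption~\ref{ass}(iii) shows that $\norm{y_\mu-y^0}\le D$. Likewise, $H_\mu(\cdot,\bar y)+L\norm{\cdot-x^k}^2$ is $L$-strongly convex with subgradient $g_x$ at $\bar x$, so
\[
\Phi(x^k)\ge H_\mu(x^k,\bar y)\ge H_\mu(\bar z)+L\norm{\bar x-x^k}^2-\vartheta^2/(2L).
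\]
Together with~\eqref{eq:rel}, these bounds give~\eqref{eq:prox}.
\end{proof}

For $u\in\R^{m+n}$ define
\[
\cM(u)=\sup\{\cL(u;d',\eta'):d'\in\dom\Psi,\ \bar y+\eta'\in\Y^+\}.
\]
This supremum has no ball constraint on $\eta'$. The function $\cM$ is convex and $\cM(0)=0$.

\begin{lemma}\label{lem:local}
Suppose step~4 is reached, and define $v$ by the formula in step~5. Then
\begin{equation}\label{eq:V}
\frac\rho4\norm a^2+\tau\Psi^*(v-\bar v)+\Pi(d,\eta)\le V+\frac\gamma{400},\qquad \cM(a)\le-V+\frac\gamma{50}.
\end{equation}
\end{lemma}
\begin{proof}
The residual inclusion for $a$ says that $v-\bar v\in\partial\Psi(a/\tau)$. Hence $\ip{v-\bar v}a-\tau\Psi(a/\tau)=\tau\Psi^*(v-\bar v)\ge0$. Substituting $e+S\widetilde Qd=g_a-\rho a-(v-\bar v)$ into $\cL$ gives
\[
V=\Pi(d,\eta)+\tau\Psi^*(v-\bar v)+\frac\rho2\norm a^2-\ip{g_a}a .
\]
Since $\ip{g_a}a\le\frac\rho4\norm a^2+\vartheta^2/\rho$, the first inequality follows.

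The residual inclusion for $(d,\eta)$ and $(\mu/12)$-strong concavity give
\begin{equation}\label{eq:gap}
\cL(a;d',\eta')\le-V+6\vartheta^2/\mu\le-V+\gamma/50
\end{equation}
whenever $\norm{\eta'}\le L/(2M)$. Take $(d',\eta')=0$, and use $\cL(a;0,0)\ge-\norm e^2/(2\rho)$ and $\norm e\le3Lt$. We get $V+\gamma/400\le5\gamma L^2/\rho^2$. As $\Pi(d,\eta)\ge\frac\mu8\norm\eta^2$, the first inequality in~\eqref{eq:V} yields
\[
\norm\eta\le\sqrt{40}\,\frac{rL}\rho=\frac{\sqrt{40}}{50}\,\frac LM<\frac L{2M}.
\]
So the ball constraint is inactive at $\eta$. Consequently~\eqref{eq:gap} holds whenever $\bar y+\eta'\in\Y^+$, which is the second inequality.
\end{proof}

We now treat the two outcomes of the test in step~5.

\begin{lemma}\label{lem:stop}
If $V\le4\gamma$, then $z=\bar z+d$ is an $(\epsilon,\delta_\epsilon)$-KKT point, with certificate $v$.
\end{lemma}
\begin{proof}
Put $w=d-\hat\eta$ and $\sigma=\rho t=\epsilon/50$, so that $Mrt=\sigma/50$ and $\vartheta\le\sigma/20$. By~\eqref{eq:V},
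\[
\norm a\le5t,\quad\norm w\le3t,\quad B(\eta)\le18\gamma,\quad\norm\eta\le6r,\quad\norm d\le9r,\quad\Psi(d)+\Psi^*(v-\bar v)\le54Lt^2.
\]
For $\alpha\in[0,1]$ we have $B(\alpha\eta)\le B(\eta)$. Thus~\eqref{eq:flat1} with $s=12t$ gives
\begin{equation}\label{eq:ray}
\norm{\nabla f(\bar z+\alpha\hat\eta)-\nabla f(\bar z)-\alpha Q\hat\eta}\le\frac{3\sigma}2+\frac{72\sigma}{50}\le3\sigma .
\end{equation}
Using the Lipschitz continuity of the Hessian between $\bar z+\hat\eta$ and $z$, we obtain
\[
\norm{\nabla f(z)-\nabla f(\bar z)-\widetilde Qd}\le3\sigma+M\big(\norm\eta+\tfrac12\norm w\big)\norm w+Mt\norm d\le4\sigma .
\]
The definition of $v$ gives $S\nabla f(z)+v=S(\nabla f(z)-\nabla f(\bar z)-\widetilde Qd)+g_a-\rho a$, which has norm at most $10\sigma$. Removing the dual regularization and using Lemma~\ref{lem:prox},
\[
\norm{A(z)+v}\le10\sigma+\mu(D+10r)\le20\sigma+\epsilon/2\le\epsilon .
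\]

It remains to bound the complementarity error. We have $v\in\partial_\delta\psi(z)$ for
\begin{align*}
\delta&=\Psi(d)+\Psi^*(v-\bar v)-\ip{v-\bar v}d\\
&\le54Lt^2+\ip ed+\ip{\rho a-g_a+S(\widetilde Q-Q)d}d+\ip{SQd}d .
\end{align*}
The first inner product is at most $\norm e\norm w+\norm{e_y}\norm\eta\le9Lt^2+\sigma r$, and the second is at most $54\sigma r$. For the third, let $C=-Q_{yy}$, so that $0\preceq C\preceq2LI$. The mixed terms cancel, and
\[
\ip{SQd}d=\ip{Q_{xx}w_x}{w_x}+\ip{C(w_y+\eta)}{w_y+\eta}\le36Lt^2+2\ip{C\eta}\eta .
\]
By~\eqref{eq:ray}, $B(\eta)=\int_0^1\ip{\nabla B(\alpha\eta)}\eta\,d\alpha\ge\frac12\ip{C\eta}\eta-3\sigma\norm\eta$. Hence $2\ip{C\eta}\eta\le72Lt^2+72\sigma r$. Altogether,
\[
\delta\le171Lt^2+127\sigma r\le2500(Lt^2+\sigma r)=\delta_\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
If $V>4\gamma$, then $x^{k+1}\in\X$ and $\Phi(x^k)-\Phi(x^{k+1})\ge\frac12\sqrt{\gamma V}$.
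\end{lemma}
\begin{proof}
Let $u=\sqrt{\gamma/V}\,a$, so that $x^{k+1}=\bar x+u_x$. The points $\bar z+u$ and $\bar z+u/\tau$ are feasible, because they lie between $\bar z$ and $\bar z+a/\tau$. By~\eqref{eq:V} and the convexity of $\cM$,
\begin{equation}\label{eq:u}
\norm u^2\le5t^2,\qquad\cM(u)\le-\sqrt{\gamma V}+\gamma/100<0 .
\end{equation}
Fix any $y\in\Y$, and put
\[
\zeta=y-\bar y,\qquad\eta'=\zeta+u_y,\qquad d'=\tfrac12Su+\hat\eta'=\tfrac12u+\hat\zeta .
\]
Then $(x^{k+1},y)-\bar z=Su+\hat\eta'$ and $\dist(\bar y+\eta',\Y)\le\norm u<L/(4M)$. So~\eqref{eq:flat2} applies to the pair $(Su,\eta')$. Replacing $Q$ by $\widetilde Q$ in it costs at most $Mt\norm u(\frac12\norm u+\norm{\eta'})$. By~\eqref{eq:u}, all the error terms together are at most $Mt\norm u^2+10Mt^2\norm{\eta'}$.

The first-order part of $H_\mu(x^{k+1},y)-H_\mu(\bar z)$ is $\ip{e_x}{u_x}-\ip{e_y}\zeta=\ip eu-\ip{e_y}{\eta'}$. The functions $p$ and $q$ contribute the further amount $\Psi((u_x,0))-\Psi(\hat\zeta)$, and $\Psi((u_x,0))\le\Psi(u)\le\tau\Psi(u/\tau)$. Since $10Mt^2+\vartheta=\mu r/4$ and $Mt\le\rho/50$, we obtain
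\begin{equation}\label{eq:model}
\begin{aligned}
H_\mu(x^{k+1},y)-H_\mu(\bar z)\le{}&\ip eu+\ip{Su}{\widetilde Qd'}+\tau\Psi(u/\tau)-\Psi(\hat\zeta)\\
&-\frac12B(\eta')+\frac\rho{50}\norm u^2+\frac{\mu r}4\norm{\eta'} .
\end{aligned}
\end{equation}

We compare the right side with $\cM(u)$. Let $\beta=1+\tau/2$. The vector
\[
\frac{d'}\beta=\frac\tau{2\beta}\cdot\frac u\tau+\frac1\beta\,\hat\zeta
\]
is a convex combination of two points of $\dom\Psi$. By the convexity of $\Psi$ and $B$,
\[
\beta\,\Pi(d'/\beta,\eta'/\beta)\le\frac{\tau^2}2\Psi(u/\tau)+\tau\Psi(\hat\zeta)+\frac\rho8\norm u^2+\frac14B(\eta').
\]
Since $\cM(u)\ge\cL(u;d'/\beta,\eta'/\beta)$ and $\tau\le1$, it follows that
\[
\beta\cM(u)\ge\beta\ip eu+\ip{Su}{\widetilde Qd'}+\tau\Psi(u/\tau)-\Psi(\hat\zeta)-\frac14B(\eta')+\frac{3\rho}8\norm u^2 .
\]
We combine this with~\eqref{eq:model}, and use $B(\eta')\ge\frac\mu2\norm{\eta'}^2$ and $\tau\norm e\le\rho t/4$:
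\[
H_\mu(x^{k+1},y)-H_\mu(\bar z)\le\beta\cM(u)+\frac\tau2\norm e\norm u-\frac\mu8\norm{\eta'}^2+\frac{\mu r}4\norm{\eta'}\le\cM(u)+\frac{3\gamma}8+\frac\gamma8 .
\]
Maximizing over $y$ and using~\eqref{eq:prox} and~\eqref{eq:u} gives $\Phi(x^{k+1})\le\Phi(x^k)-\sqrt{\gamma V}+\gamma$. Finally, $\gamma\le\frac12\sqrt{\gamma V}$ because $V>4\gamma$.
\end{proof}

To finish, we charge the logarithm in each inner call to the descent that the call produces. This way of counting is taken from~\cite{kmz}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a nonterminal iteration let $\Delta_k=\Phi(x^k)-\Phi(x^{k+1})$, and for a terminal one let $\Delta_k=0$. If the iteration ends in step~3, then~\eqref{eq:prox} gives $\Delta_k\ge\frac L2\norm{\bar x-x^k}^2\ge\gamma/2$. If it ends in step~6, Lemma~\ref{lem:descent} gives $\Delta_k\ge\frac12\sqrt{\gamma V}\ge\gamma$.

By Assumption~\ref{ass}(iii), $0\le\max_yH(x,y)-\Phi(x)\le\mu D^2/2$ on $\X$. Hence $\sum_k\Delta_k\le\Delta+\epsilon D/4$, and the algorithm stops. Its output is an $(\epsilon,\delta_\epsilon)$-KKT point by Lemma~\ref{lem:stop}. Since $\gamma\le\epsilon^2/(2500\mu)\le\epsilon D$, we also have
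\begin{equation}\label{eq:sum}
\sum_k(1+\Delta_k/\gamma)=O\big((\Delta+\epsilon D)/\gamma\big).
\end{equation}

By strong monotonicity, the output of each inner call is within $12\vartheta/\mu\le r$ of the exact saddle point. In step~2 the initial distance is therefore at most $\norm{\bar x-x^k}+D+2r$. In every case $\norm{\bar x-x^k}/r\le\norm{\bar x-x^k}/t\le1+2\Delta_k/\gamma$. By Lemma~\ref{lem:scsc}, step~2 costs
\[
O\Big(\sqrt{L/\mu}\,\big(\log(2+D/r)+\Delta_k/\gamma\big)\Big).
\]
In step~4, inequality~\eqref{eq:V} shows that the initial distance is $O(r\sqrt{1+V/\gamma})$, which is $O(r(1+\Delta_k/\gamma))$. So step~4 costs $O\big((L/\sqrt{\rho\mu})(1+\Delta_k/\gamma)\big)$. Here each gradient of the smooth part of~\eqref{eq:local} needs $O(1)$ evaluations, by Lemma~\ref{lem:fd}. Summing with~\eqref{eq:sum} gives the total
\[
O\left(\frac{\Delta+\epsilon D}\gamma\left(\frac L{\sqrt{\rho\mu}}+\sqrt{\frac L\mu}\,\log\Big(2+\frac Dr\Big)\right)\right).
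\]
Substituting~\eqref{eq:par} yields~\eqref{eq:cost}.
\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:lower}}\label{sec:proof-lower}
We use the zero-chain and resisting-rotation framework of~\cite{carmon}. Bilinear chains appear in~\cite{ouyang}, and nonconvex chains slowed by dual variables appear in~\cite{litian,pan,zxs}. The additional difficulty here is that a stage of length $\epsilon^{2/3}$ and slope $\epsilon$ is too short to be built from a primal function with bounded third derivative. We end each stage by a convex constraint instead, and let its multiplier supply the curvature. Nonconvex cutoffs act only on whole blocks of stages, at the larger scale $\epsilon^{1/3}$. The symbols introduced below are local to this subsection.

\paragraph{Parameters.}
Fix smooth nondecreasing functions $\chi$ on $\R$ and $\Gamma$ on $[0,\infty)$ such that
\[
\chi=0\text{ on }(-\infty,0],\quad\chi=1\text{ on }[\tfrac12,\infty),\quad\Gamma(s)=s\text{ on }[0,1],\quad\Gamma'\le1,\quad\Gamma'=0\text{ on }[2,\infty).
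\]
Let $C_0\ge1$ be the absolute constant in~\eqref{eq:gsmooth} below. Put $\kappa=\min\{10^{-6},1/(4C_0)\}$ and $c_0=\kappa/64^3$, and define
\[
R=\Big(\frac{\epsilon D}{\kappa M}\Big)^{1/3},\qquad\lambda=\frac{\epsilon D}{R^2}=\kappa MR,\qquad\theta=\frac{2R^2}D=\frac{2\epsilon}\lambda,
\]
\[
J=\Big\lfloor\frac\Delta{\epsilon D}\Big\rfloor,\qquad K=\Big\lfloor\frac{D^2}{(32R)^2}\Big\rfloor-1,\qquad T=\Big\lfloor\frac{LD}{MR^2}\Big\rfloor .
\]
Under the hypothesis of Theorem~\ref{thm:lower} we have $\theta\le R\le\min\{D/64,L/M\}$, and so $J\ge1$, $K\ge3$ and $T\ge64$. For an absolute constant $c_1>0$, it follows that
\begin{equation}\label{eq:length}
JKT\ge c_1\Delta LM^{1/3}D^{2/3}\epsilon^{-7/3}.
\end{equation}

\paragraph{The instance.}
The primal variable has $J$ blocks. Block $b$ consists of $K$ \emph{links} $x^{b,1},\ldots,x^{b,K}\in\R^{T+1}$ and a scalar $\xi_b$. We denote the first and last coordinates of $x^{b,j}$ by $u_{b,j}$ and $s_{b,j}$. Let $\X$ be the nonnegative orthant. With the convention $\xi_0=R$, set
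\begin{align*}
\ell_b(x)&=(\theta+u_{b,1},\ s_{b,1}+u_{b,2},\ \ldots,\ s_{b,K-1}+u_{b,K},\ s_{b,K}+\xi_b),\\
g(x)&=-\frac{\lambda R^2}2\sum_{b=1}^J\chi(\xi_{b-1}/R)\,\Gamma\big(\norm{\ell_b(x)}^2/R^2\big).
\end{align*}
The derivatives of $\ell\mapsto\Gamma(\norm\ell^2)$ up to order three are bounded independently of the dimension. Summands of $g$ whose indices have the same parity involve disjoint variables. Hence, for a constant $C_0$ depending only on $\chi$ and $\Gamma$,
\begin{equation}\label{eq:gsmooth}
-J\epsilon D\le g\le0,\qquad\norm{\nabla^2g}\le C_0\lambda\le L/4,\qquad\norm{\nabla^3g}\le C_0\lambda/R\le M/4 .
\end{equation}

For a link $w=(w_0,\ldots,w_T)$ let
\[
Ew=\big(w_0/\sqrt T-w_1,\ w_1-w_2,\ \ldots,\ w_{T-2}-w_{T-1},\ w_{T-1}-w_T/\sqrt T\big)\in\R^T,
\]
and let $Ex$ collect these vectors over all links. Put $\mathbf a=(1,T^{-1/2},\ldots,T^{-1/2},1)$. Then
\begin{equation}\label{eq:link}
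\norm E\le2,\qquad E\mathbf a=0,\qquad\norm{\mathbf a}^2\le3,\qquad\norm{w-w_T\mathbf a}\le\sqrt2\,T\norm{Ew}.
\end{equation}
The last bound holds because telescoping gives $|w_0-w_T|\le T\norm{Ew}$ and $|w_i-w_T/\sqrt T|\le\sqrt T\norm{Ew}$ for $0<i<T$.

Next let $\varphi(s)=\sqrt{1+s^2}$ and
\[
c(s)=\frac{L^2}{10M}\left[\varphi\Big(\frac ML(s-\theta)\Big)-\varphi\Big(\frac ML\theta\Big)\right].
\]
The function $c$ is convex, vanishes at $0$ and $2\theta$, and is nonincreasing on $(-\infty,\theta]$. It satisfies $|c'|\le L/10$, $|c''|\le M/10$ and $|c'''|\le M^2/(10L)$. For $\alpha,\beta\ge0$ we have $\varphi(\alpha+\beta)-\varphi(\alpha)\ge\beta(2\alpha+\beta)/(2+2\alpha+\beta)$, which implies
\begin{equation}\label{eq:wall}
c(2\theta+s)\ge\frac s{30}\min\{M(2\theta+s),L\}\qquad(s\ge0).
\end{equation}

The dual variable is $y=(\pi,\nu)$, with one coordinate of $\pi$ for each entry of $Ex$ and one coordinate $\nu_{b,j}$ for each link. Define
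\[
G(x)=\Big(\frac L8Ex,\ \big(c(s_{b,j})\big)_{b,j}\Big),\qquad h(x,y)=g(x)+\ip y{G(x)},
\]
\[
\Y=\{y:\norm y\le D,\ 0\le\nu_{b,j}\le L/M\text{ for all }b,j\}.
\]
Let $p$ and $q$ be the indicators of $\X$ and $\Y$, and start from the origin.

On $\Y^+$ we have $|\nu_{b,j}|\le2L/M$. Therefore $\norm{\nabla^2h}\le L/4+L/4+3L/10\le L$ and $\norm{\nabla^3h}\le M/4+M/2\le M$ there. Also $\max_yH(0,y)=g(0)\le0$, while $\max_yH(x,y)\ge g(x)\ge-\Delta$ on $\X$. So Assumption~\ref{ass} holds.

The first lemma shows that there is no approximate KKT point before the last coordinate is reached.

\begin{lemma}\label{lem:nokkt}
If $(x,y)\in\X\times\Y$ satisfies
\begin{equation}\label{eq:weak}
\begin{aligned}
\ip{\nabla_xh(x,y)}{x'-x}&\ge-\epsilon\norm{x'-x}-\epsilon D&&\text{for all }x'\in\X,\\
\ip{\nabla_yh(x,y)}{y'-y}&\le3\epsilon D&&\text{for all }y'\in\Y,
\end{aligned}
\end{equation}
then $\xi_J>R/2$.
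\end{lemma}
\begin{proof}
Put $\omega_b=\chi(\xi_{b-1}/R)\,\Gamma'(\norm{\ell_b(x)}^2/R^2)\in[0,1]$. The gradient of the $b$th summand of $g$ with respect to $\ell_b$ is $-\lambda\omega_b\ell_b$. All partial derivatives of $g$ are nonpositive on $\X$.

\emph{Step 1: $\norm\omega<1$.} In block $b$, let $j$ be the first index with $s_{b,j}\le\theta$. Let $a_b$ equal $\mathbf a$ on link $(b,j)$ and zero elsewhere. If there is no such index, put $j=K+1$ and let $a_b$ be the coordinate vector of $\xi_b$. In both cases the $j$th entry of $\ell_b(x)$ is at least $\theta$, so $\ip{\nabla g(x)}{a_b}\le-\lambda\theta\omega_b=-2\epsilon\omega_b$.

The derivative of $\ip y{G(\cdot)}$ at $x$ along $a_b$ is nonpositive, because $E\mathbf a=0$, $\nu\ge0$, and $c'\le0$ on $[0,\theta]$. Hence $a=\sum_b\omega_ba_b\ge0$ satisfies
\[
\ip{\nabla_xh(x,y)}a\le-2\epsilon\norm\omega^2,\qquad\norm a\le\sqrt3\norm\omega .
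\]
Taking $x'=x+\alpha a$ in~\eqref{eq:weak} and letting $\alpha\to\infty$ gives $\ip{\nabla_xh(x,y)}a\ge-\epsilon\norm a$. Thus $\norm\omega\le\sqrt3/2$.

\emph{Step 2: $x$ is close to the set $\{G\le0\}$.} Obtain $x'$ from $x$ by replacing every link $x^{b,j}$ with $\min\{s_{b,j},2\theta\}\,\mathbf a$. Let $d=\norm{x-x'}$. We claim that $d<R/8$; suppose otherwise.

We have $\ip y{G(x')}\le0$, and $\ip y{G(\cdot)}$ is convex. Since $\omega_b\norm{\ell_b}\le\sqrt2R\omega_b$, the gradient of $g$ with respect to the links has norm at most $2\lambda R\norm\omega\le2\lambda R$. Therefore
\[
\ip{\nabla_xh(x,y)}{x'-x}\le2\lambda Rd-\ip y{G(x)} .
\]
Both parts of~\eqref{eq:weak}, together with $\epsilon\le\lambda R$ and $\epsilon D=\lambda R^2\le8\lambda Rd$, now give
\begin{equation}\label{eq:W}
W:=\max_{y'\in\Y}\ip{y'}{G(x)}\le(2\lambda R+\epsilon)d+4\epsilon D\le35\lambda Rd=35\kappa MR^2d .
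\end{equation}

We now bound $W$ from below. Let $\zeta_{b,j}=\max\{s_{b,j}-2\theta,0\}$. By~\eqref{eq:link}, $d\le\sqrt3\norm\zeta+\sqrt2\,T\norm{Ex}$. So either $T\norm{Ex}\ge d/3$ or $\norm\zeta\ge d/4$. In the first case,
\[
W\ge\frac{LD}8\norm{Ex}\ge\frac{MR^2d}{24}.
\]
In the second case $\norm\zeta\ge R/32$, and we choose $\pi'=0$ and $\nu'_{b,j}=\min\{D\zeta_{b,j}/\norm\zeta,\,L/M\}$. By~\eqref{eq:wall} and $M\theta\le MR\le L$,
\[
\nu'_{b,j}\,c(s_{b,j})\ge\frac{\zeta_{b,j}^2}{30\norm\zeta}\min\Big\{DM\theta,\ L\norm\zeta,\ \frac{L^2}M\Big\}\ge\frac{\zeta_{b,j}^2}{\norm\zeta}\cdot\frac{MR^2}{960}.
\]
Summing gives $W\ge MR^2d/3840$. Since $\kappa\le10^{-6}$, both cases contradict~\eqref{eq:W}. Hence $d<R/8$.

\emph{Step 3.} Suppose $\xi_J\le R/2$, and let $b$ be the first index with $\xi_b\le R/2$. Then $\chi(\xi_{b-1}/R)=1$, and
\[
\norm{\ell_b(x)}\le\norm{\ell_b(x')}+\sqrt2\,d\le4\theta\sqrt{K+1}+\frac R2+\frac R4\le R .
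\]
So $\omega_b=1$, which contradicts Step~1.
\end{proof}

We next assign a level to each coordinate. Coordinate $i\in\{0,\ldots,T\}$ of link $(b,j)$ has level $((b-1)K+j-1)T+i$. For $i\ge1$, the $i$th coordinate of $\pi$ belonging to that link has the same level. The multiplier $\nu_{b,j}$ has the level of $s_{b,j}$, and $\xi_b$ has the level of $s_{b,K}$. In particular, $\xi_J$ has level $JKT$.

Given matrices $U_1,U_2$ with orthonormal columns, the \emph{rotated instance} has the coupling function $h(U_1^\top x,U_2^\top y)$. Its feasible sets are $\{x:U_1^\top x\in\X\}$ and $\{y:\norm y\le D,\ U_2^\top y\in\Y\}$. It satisfies Assumption~\ref{ass} with the same constants.

\begin{lemma}\label{lem:chain}
For every deterministic first-order method that makes at most $N\le JKT$ evaluations, there is a rotated instance on which the output $(x,y)$ satisfies $\xi_J(U_1^\top x)=0$.
\end{lemma}
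\begin{proof}
Consider the unrotated instance first. Two variables in the same entry of $\ell_b$ have the same level, and so do $\xi_b$ and $u_{b+1,1}$. Since $\chi(0)=\chi'(0)=0$, we get the following property for every $l\ge1$:
\begin{equation}\label{eq:level}
\text{if $x$ vanishes on level $l$, then $\nabla g(x)$ vanishes on level $l$.}
\end{equation}
The term $\ip\pi{Ex}$ couples only equal or adjacent levels. The term $\nu_{b,j}c(s_{b,j})$ has zero gradient when both of its variables vanish. Thus, if $z$ is supported on levels below $l$, then $\nabla h(z)$ is supported on levels at most $l$. The projection onto $\X$ clips coordinates. The projection onto $\Y$ multiplies by a scalar and then clips the coordinates of $\nu$. Both keep zero coordinates equal to zero.

Work in dimensions that exceed those of the instance by $N+1$. For $l=0,\ldots,N-1$, once the $(l+1)$st query point is known, choose the columns of $U_1$ and $U_2$ of level $l$. Take them orthogonal to the earlier columns and to the corresponding blocks of all queries so far. Choose the remaining columns after the output is known, orthogonal to it as well.

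In rotated coordinates, query $l+1$ is then supported on levels below $l$. By the first paragraph, its answer depends only on columns of level at most $l$. So the construction is consistent. The output is orthogonal to all columns of level at least $N$, including that of $\xi_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:length}, Lemma~\ref{lem:chain} applies. Suppose the output $(x,y)$ were an $(\epsilon,\epsilon D)$-KKT point of the rotated instance. Apply Remark~\ref{rem:kkt}(iii) to the feasible points $(x+U_1(x'-U_1^\top x),y)$ and $(x,U_2y')$, for $x'\in\X$ and $y'\in\Y$. Since $\norm{U_2y'-y}\le2D$, the point $(U_1^\top x,U_2^\top y)$ satisfies~\eqref{eq:weak}. This contradicts Lemma~\ref{lem:nokkt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(i) Take $M=(c_0L^3/(\epsilon D))^{1/2}$. Then $\epsilon=c_0L^3/(M^2D)$, and the condition $\epsilon\le c_0MD^2$ is equivalent to $\epsilon\le c_0LD$. Theorem~\ref{thm:lower} gives the claim with $c_2=c_1c_0^{1/6}$.

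(ii) Build $g$ and $E$ with the parameters used in (i). Delete the multipliers $\nu$, and let $\Y$ be the ball of radius $D$, with indicator $q$. Let $\X=\{x\ge0:s_{b,j}\le2\theta\text{ for all }b,j\}$, with indicator $\iota_\X$. Define
\[
h(x,\pi)=-\frac L8\norm x^2+\frac L8\ip\pi{Ex},\qquad p(x)=g(x)+\frac L8\norm x^2+\iota_\X(x).
\]
By~\eqref{eq:gsmooth}, $p$ is convex and the initial gap is at most $\Delta$. The function $h$ is quadratic with $\norm{\nabla^2h}\le L/2$. So Assumption~\ref{ass} holds for every value of the Hessian constant. In the rotated instance, we let the two terms $\pm\frac L8\norm x^2$ act on the whole space.

Suppose the input of $\prox_{\alpha p}$ is supported on levels at most $l$, where $l\ge0$. Minimize the proximal objective over vectors with this support. The set $\X$ is a product of intervals containing zero, so by~\eqref{eq:level} this minimizer also satisfies the optimality conditions in all other coordinates. Hence it is the proximal point, and the proof of Lemma~\ref{lem:chain} applies.

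The two quadratic terms cancel in the KKT conditions. In rotated coordinates, an $(\epsilon,0)$-KKT point therefore satisfies~\eqref{eq:weak} for the function $g(x)+\frac L8\ip\pi{Ex}$, without the term $-\epsilon D$ in the first line. The proof of Lemma~\ref{lem:nokkt} now needs only two changes. In Step~1 we take $\alpha>0$ small. This is feasible, because the only coordinates $s_{b,j}$ that $a$ increases are at most $\theta$. In Step~2 we have $\zeta=0$, so only the first case occurs. Thus $\xi_J>R/2$ at every $(\epsilon,0)$-KKT point, whereas the output of the method has $\xi_J=0$.
\end{proof}

\end{document}
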